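\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Convergence Proof of Four-Block ADMM for $\ell_q$-Regularized Sparse Demixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wen \emph{et al.} introduced a four-block alternating direction method of multipliers (ADMM) for demixing two sparse signals with $\ell_{q_1}$ and $\ell_{q_2}$ penalties. Their main theorem asserts that, under an explicit condition on the penalty parameters, the whole sequence of iterates converges to a critical point for all $q_1,q_2\ge0$. We give a short and complete proof. It needs no a priori bound on the iterates, no analysis of cluster points, no subdifferential of a merit function and no nonsmooth Kurdyka--{\L}ojasiewicz theory. The only nonelementary tool is the {\L}ojasiewicz inequality for differentiable functions, which is applied to the objective itself on each support. Zero and irrational exponents are covered, the condition on the parameters is slightly relaxed, and the same proof handles multichannel recovery.
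\end{abstract}

\section{Introduction}

Sparse demixing asks for two sparse vectors $\bx_i\in\R^{n_i}$, $i=1,2$, given dictionaries $\bA_i\in\R^{m\times n_i}$ and a possibly noisy observation $\by$ of the mixture $\bA_1\bx_1+\bA_2\bx_2$. Source separation, image inpainting and recovery in impulsive noise all take this form. Wen \emph{et al.} \cite{Wen} estimate $\bx=(\bx_1,\bx_2)$ by solving
\begin{equation}\label{eq:P}
\min_{\bx}~F(\bx):=f(\bx)+g(\bx),
\end{equation}
where
\begin{align*}
f(\bx)&=\|\bA_1\bx_1+\bA_2\bx_2-\by\|^2,\\
g(\bx)&=\gamma_1\|\bx_1\|_{q_1}^{q_1}+\gamma_2\|\bx_2\|_{q_2}^{q_2},\qquad \gamma_1,\gamma_2>0.
\end{align*}
With $\gamma_1=\beta\mu$ and $\gamma_2=\beta$, this is problem (11) of \cite{Wen} multiplied by $\beta$. It is nonconvex and nonsmooth when some $q_i<1$. The main theoretical result of \cite{Wen}, Theorem~2 there, is the convergence of a four-block ADMM for \eqref{eq:P}. Our purpose is to prove that theorem more simply.

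\subsection{Connections to Related Work}

The augmented Lagrangian was used as a merit function for nonconvex ADMM in \cite{HLR,LP}. Proofs that the whole sequence converges, such as those in \cite{LP,WYZ,BN}, follow the scheme of \cite{ABS,BST}, which has five steps:
\begin{enumerate}
\item show that a primal--dual merit function decreases;
\item prove or assume that the iterates are bounded, or at least have a cluster point;
\item identify the value of the merit function at cluster points;
\item estimate its limiting subdifferential along the iterates;
\item apply its nonsmooth Kurdyka--{\L}ojasiewicz (KL) inequality near the cluster points to obtain finite length.
\end{enumerate}
The argument in \cite{Wen}, the only one we know for this algorithm, uses this scheme with a merit function of seven vector variables. Step~2 requires a further inequality among the parameters, obtained by maximizing over a plotted planar region. The details of step~5 are omitted.

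That argument also needs repair in two parts of the stated range. For zero exponents, a bound on the merit function does not bound the variables. For example, if $\bA_1=\bA_2=1$, $\by=0$ and $q_1=q_2=0$, the augmented Lagrangian with zero multiplier is constant on the feasible points $(t,-t)$, $t\ne0$. For irrational $q$, the function $|t|^q$ is not subanalytic, whereas \cite{Wen} derives the KL property from subanalyticity.

Several ideas below come from earlier work. The descent estimate is a variant of \cite[Lemma~1]{Wen}, and the telescoping lower bound is taken from Hong \cite[Lemma~3.5]{Hong}. Both are proved here. Gradient inequalities on a fixed support are used for thresholding algorithms in \cite{ZLX,BLY}, once the support has been shown to stabilize. The general principle of working on finitely many smooth pieces is that of \cite{BDLS}. Qiu \emph{et al.} \cite{QMLM} apply the {\L}ojasiewicz inequality directly to a smooth objective that need not decrease, and conclude that the iterates converge or tend to infinity. Our final summation is a form of {\L}ojasiewicz's length argument, brought to discrete iterations in \cite{AMA}.

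\subsection{Contributions}

First, we remove steps 2 and 3. On each support, $F$ is coercive modulo a subspace along which it is constant. It therefore satisfies a single gradient inequality at \emph{all} points where its value is near a given level, so there is no need to locate the iterates or to show that their support stabilizes.

Second, we replace the nonsmooth analysis in steps 4 and 5 by ordinary calculus. The merit value differs from $F$ by a term quadratic in the step length. Hence only the partial derivatives of $F$ in the nonzero entries are needed, and finite length follows from one integral comparison.

Finally, the shorter proof gives slightly more. It treats all real $q_1,q_2\ge0$ at once, under a weaker condition on the parameters, and it yields the multichannel result \cite[Theorem~5]{Wen} as well.

\subsection{Outline and Notations}

Section II records the one tool that we quote. Section III states the algorithm and the theorem, Section IV treats several channels, and Section V concludes. The proof is in Appendix~A.

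\textit{Notations}: $\|\cdot\|$ is the Euclidean norm and $\bA=[\bA_1~\bA_2]$. Subscripts index the two blocks, while $\bz[j]$ is an entry and $\bz[J]$ a subvector. We write $\|\bz\|_q^q=\sum_{j:\,\bz[j]\ne0}|\bz[j]|^q$, which counts the nonzero entries when $q=0$. The vector $\nabla^\circ F(\bz)$ lists the partial derivatives of $F$ at $\bz$ with respect to the nonzero entries of $\bz$, and $\nabla^\circ F(\mathbf0)=0$. The symbol $\partial$ denotes the Fr\'echet subdifferential. It is contained in the limiting subdifferential, so our critical points are critical in both senses. Constants in $O(\cdot)$ do not depend on the iteration index.

\section{Gradient Inequality for Power Functions}

Call a function \emph{definable} if its graph is described by a first-order formula in real constants, $+$, $\times$, $<$ and the powers $t\mapsto t^p$ ($t>0$, $p\in\R$). In particular, a polynomial plus a linear combination of terms $|\bz[j]|^{q}$, restricted to a set given by polynomial inequalities, is definable. The {\L}ojasiewicz inequality is known for such functions in the following form.

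\textbf{Proposition 1 (\cite{Kur,Mil}).} Let $h$ be a differentiable definable function on a bounded open set $U\subset\R^n$. There are $\theta\in[\frac12,1)$, $\varepsilon\in(0,1]$ and $C>0$ such that
\begin{equation*}
|h(\bu)|^\theta\le C\|\nabla h(\bu)\|\quad\text{if }\bu\in U,~|h(\bu)|<\varepsilon.
\end{equation*}

The two published statements combine as follows. Miller \cite{Mil} shows that this structure is o-minimal, and that a definable function of one variable either vanishes for all small $t>0$ or is asymptotic to $at^p$, $a\ne0$, as $t\downarrow0$. Kurdyka \cite[Theorem~1]{Kur} shows that, for a positive differentiable function $h$ on a bounded open set, definable in an o-minimal structure, there is a positive, strictly increasing, definable $C^1$ function $\Psi$ with $\Psi'(h)\|\nabla h\|\ge1$ wherever $h$ is small enough. Apply this to $|h|$ on $\{h\ne0\}$. Then $\Psi'(t)\sim at^{-\theta}$, and $\theta<1$ because $\Psi'$ is integrable at $0$. Once $\varepsilon\le1$, increasing $\theta$ preserves the inequality.

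\section{ADMM Algorithm and Its Convergence}

Introducing a copy $\bz=(\bz_1,\bz_2)$ of $\bx$ and a multiplier $\bw=(\bw_1,\bw_2)$ gives the augmented Lagrangian
\begin{equation*}
\begin{split}
\cL(\bx,\bz,\bw)={}&f(\bx)+g(\bz)+\langle\bw,\bx-\bz\rangle\\
&+\frac{\rho_1}{2}\|\bx_1-\bz_1\|^2+\frac{\rho_2}{2}\|\bx_2-\bz_2\|^2
\end{split}
\end{equation*}
with $\rho_1,\rho_2>0$. From any $(\bx^0,\bw^0)$, the algorithm computes, for $k\ge1$,
\begin{align}
\bz^k&\in\arg\min_{\bz}\cL(\bx^{k-1},\bz,\bw^{k-1}),\label{eq:z}\\
\bx_1^k&=\arg\min_{\bx_1}\cL((\bx_1,\bx_2^{k-1}),\bz^k,\bw^{k-1}),\label{eq:x1}\\
\bx_2^k&=\arg\min_{\bx_2}\cL((\bx_1^k,\bx_2),\bz^k,\bw^{k-1}),\label{eq:x2}\\
\bw_i^k&=\bw_i^{k-1}+\rho_i(\bx_i^k-\bz_i^k),\quad i=1,2.\label{eq:w}
\end{align}
Since \eqref{eq:z} separates in $\bz_1$ and $\bz_2$, this is exactly the iteration (18)--(23) of \cite{Wen}. A minimizer in \eqref{eq:z} exists because $g$ is nonnegative and lower semicontinuous, and any minimizer may be chosen.

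\textbf{Theorem 1.} Let $q_1,q_2\ge0$, and let $\lambda_i$ be the largest eigenvalue of $\bA_i^T\bA_i$. Suppose that
\begin{equation}\label{eq:cond}
\rho_i+2\lambda_i>16\lambda_i\Big(\frac{\lambda_1}{\rho_1}+\frac{\lambda_2}{\rho_2}\Big),\quad i=1,2.
\end{equation}
Then every sequence $(\bx^k,\bz^k,\bw^k)$ satisfying \eqref{eq:z}--\eqref{eq:w} converges to a point $(\bx^*,\bx^*,\bw^*)$ with
\begin{equation}\label{eq:crit}
\bw^*=-\nabla f(\bx^*)\in\partial g(\bx^*).
\end{equation}
In particular, $\bx^*$ is a critical point of \eqref{eq:P}, and the limit is a critical point of $\cL$.

\textit{Proof:} The proof is given in Appendix A.

Condition (26) of \cite{Wen} is \eqref{eq:cond} with $\rho_i+2\varphi_i$ on the left, where $\varphi_i\le\lambda_i$ is the smallest eigenvalue of $\bA_i^T\bA_i$. Thus Theorem~1 contains \cite[Theorem~2]{Wen}. For two overcomplete dictionaries with $\lambda_1=\lambda_2=1$ and $\rho_1=\rho_2=\rho$, the requirement improves from $\rho>\sqrt{32}$ to $\rho>\sqrt{33}-1$.

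\section{Multichannel Joint Recovery}

With $L$ channels, the unknowns are matrices $\bX_i\in\R^{n_i\times L}$ and the objective is
\begin{equation}\label{eq:multi}
\|\bA_1\bX_1+\bA_2\bX_2-\mathbf Y\|_F^2+\sum_{i=1}^2\gamma_i\|\bX_i\|_{2,q_i}^{q_i},
\end{equation}
where $\|\bX\|_{2,q}^q$ sums the $q$th powers of the Euclidean norms of the nonzero rows. The algorithm (34)--(39) of \cite{Wen} is \eqref{eq:z}--\eqref{eq:w} with matrix variables and the Frobenius inner product.

\textbf{Theorem 2.} Theorem 1 holds for \eqref{eq:multi} and this matrix iteration, under the same condition \eqref{eq:cond}.

\textit{Proof:} In Appendix A, read ``row'' for ``entry'', take $|\bz[j]|$ to be the Euclidean norm of row $j$, and use the Frobenius norm elsewhere. The $q$th power of the Euclidean norm is homogeneous of degree $q$, and is smooth and definable away from the origin, so every step applies as written.\done

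\section{Conclusions}

Convergence of the four-block ADMM follows from a descent estimate, a Taylor expansion and a smooth gradient inequality for the objective. The condition on the parameters is used only in the descent estimate. Because the gradient inequality is uniform near a whole level set, boundedness of the iterates comes out as a consequence of the proof, even when the objective is not coercive.

\appendices

\section{Proof of Theorem 1}

Replace $\bx_i,\bz_i,\bw_i,\bA_i,\gamma_i$ by
\begin{equation*}
\sqrt{\rho_i}\,\bx_i,\quad\sqrt{\rho_i}\,\bz_i,\quad\bw_i/\sqrt{\rho_i},\quad\bA_i/\sqrt{\rho_i},\quad\gamma_i\rho_i^{-q_i/2}.
\end{equation*}
This turns $\cL$, the iteration, \eqref{eq:cond} and \eqref{eq:crit} into their versions with $\rho_1=\rho_2=1$, which we assume from now on. With $\kappa=8(\lambda_1+\lambda_2)-1$, condition \eqref{eq:cond} says that
\begin{equation*}
c:=\tfrac12-\max\{0,\kappa\lambda_1,\kappa\lambda_2\}>0.
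\end{equation*}
Put
\begin{align*}
\bd^k&=\bx^k-\bx^{k-1}, & \br^k&=\bx^k-\bz^k=\bw^k-\bw^{k-1},\\
a_i^k&=\|\bA_i\bd_i^k\|^2, & \delta_k&=(\|\bd^k\|^2+\|\bd^{k-1}\|^2)^{1/2},
\end{align*}
and define the merit values
\begin{equation*}
E_k=\cL(\bx^k,\bz^k,\bw^k)+8\lambda_1a_2^k,\quad k\ge1.
\end{equation*}
The theorem will follow from three lemmas.

\textbf{Lemma 1.} For $k\ge2$, $E_{k-1}-E_k\ge c\|\bd^k\|^2$ and $E_k\ge0$.

\textbf{Lemma 2.} For $k\ge2$,
\begin{equation*}
E_k-F(\bz^k)=O(\delta_k^2),\qquad\nabla^\circ F(\bz^k)=O(\delta_k).
\end{equation*}

\textbf{Lemma 3.} For each $\tau\in\R$ there are $\theta\in[\frac12,1)$, $\varepsilon\in(0,1]$ and $C>0$ such that every $\bz$ with $|F(\bz)-\tau|<\varepsilon$ satisfies
\begin{equation*}
|F(\bz)-\tau|^\theta\le C\|\nabla^\circ F(\bz)\|.
\end{equation*}

\textbf{Proof of Lemma 1:} By \eqref{eq:w}, the optimality conditions of \eqref{eq:x1} and \eqref{eq:x2} read
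\begin{equation}\label{eq:opt}
\begin{split}
\bw_1^k&=-2\bA_1^T(\bA_1\bx_1^k+\bA_2\bx_2^{k-1}-\by),\\
\bw_2^k&=-2\bA_2^T(\bA_1\bx_1^k+\bA_2\bx_2^k-\by).
\end{split}
\end{equation}
Subtracting the same equations at $k-1$ and using $\|\bu+\mathbf v\|^2\le2\|\bu\|^2+2\|\mathbf v\|^2$ gives
\begin{equation}\label{eq:r}
\|\br^k\|^2\le8\lambda_1(a_1^k+a_2^{k-1})+8\lambda_2(a_1^k+a_2^k).
\end{equation}
The $\bz$-step does not increase $\cL$. The $\bx_i$-step minimizes a quadratic with Hessian $\mathbf I+2\bA_i^T\bA_i$, so it lowers $\cL$ by exactly $\frac12\|\bd_i^k\|^2+a_i^k$. The $\bw$-step raises $\cL$ by $\|\br^k\|^2$. By \eqref{eq:r} and $0\le a_i^k\le\lambda_i\|\bd_i^k\|^2$,
\begin{equation*}
E_{k-1}-E_k\ge\sum_{i=1}^2\Big(\tfrac12\|\bd_i^k\|^2-\kappa a_i^k\Big)\ge c\|\bd^k\|^2.
\end{equation*}
Next, dropping the nonnegative terms of $E_k$ leaves
\begin{equation*}
E_k\ge\langle\bw^k,\bw^k-\bw^{k-1}\rangle\ge\tfrac12\|\bw^k\|^2-\tfrac12\|\bw^{k-1}\|^2.
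\end{equation*}
Hence $E_1+\dots+E_N\ge-\frac12\|\bw^0\|^2$ for all $N$. A nonincreasing sequence whose partial sums are bounded below has no negative term.\done

\textbf{Proof of Lemma 2:} By \eqref{eq:r}, $\br^k=O(\delta_k)$, and by \eqref{eq:opt}, $\bw^k+\nabla f(\bx^k)=(2\bA_1^T\bA_2\bd_2^k,\mathbf0)$. Since $\nabla f$ is affine,
\begin{equation}\label{eq:wf}
\bw^k+\nabla f(\bz^k)=O(\delta_k).
\end{equation}
Expanding $f(\bx^k)$ about $\bz^k$ now gives
\begin{equation*}
\begin{split}
E_k-F(\bz^k)={}&\langle\bw^k+\nabla f(\bz^k),\br^k\rangle+\|\bA\br^k\|^2\\
&+\tfrac12\|\br^k\|^2+8\lambda_1a_2^k=O(\delta_k^2).
\end{split}
\end{equation*}
By \eqref{eq:z}, the partial derivatives of $g$ in the nonzero entries of $\bz^k$ equal the corresponding entries of $\bw^{k-1}+\bx^{k-1}-\bz^k=\bw^k-\bd^k$. So $\nabla^\circ F(\bz^k)$ is a subvector of $\nabla f(\bz^k)+\bw^k-\bd^k$, which is $O(\delta_k)$ by \eqref{eq:wf}.\done

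\textbf{Proof of Lemma 3:} There are finitely many supports. It suffices to treat the vectors with one support $S$, and then to take the largest $\theta$ and $C$ and the smallest $\varepsilon$. If $S$ is empty, choose $\varepsilon$ so that $|F(\mathbf0)-\tau|<\varepsilon$ forces $F(\mathbf0)=\tau$.

Otherwise, delete the entries of $\bz$ and the columns of $\bA$ outside $S$. Let $i(j)$ be the block containing entry $j$, and let $J=\{j\in S:q_{i(j)}>0\}$. The function
\begin{equation*}
G(\bz)=\|\bA\bz-\by\|^2+\sum_{j\in J}\gamma_{i(j)}|\bz[j]|^{q_{i(j)}}+\sum_{j\in S\setminus J}\gamma_{i(j)}
\end{equation*}
is smooth and definable on the open set
\begin{equation*}
V=\{\bz\in\R^S:\bz[j]\ne0\text{ for all }j\in J\}.
\end{equation*}
At vectors with support $S$ we have $F=G$ and $\nabla^\circ F=\nabla G$, so it is enough to prove the inequality for $G$ on $V$.

Consider the linear map $\bT\bz=(\bA\bz,\bz[J])$. Translations by $\ker\bT$ preserve $V$ and $G$, and therefore $\nabla G$. We may thus assume that $\bz\perp\ker\bT$. The inequality $G(\bz)<\tau+1$ bounds $\bT\bz$, and $\bT$ is injective on $(\ker\bT)^\perp$, so $\bz$ lies in a fixed open ball $B$. Now apply Proposition~1 to $G-\tau$ on $V\cap B$.\done

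\textbf{Proof of Theorem 1:} By Lemma 1, $E_k$ decreases to a finite limit $\tau$, and $e_k=E_k-\tau\ge0$ satisfies
\begin{equation}\label{eq:two}
e_{k-2}\ge e_k+c\delta_k^2,\quad k\ge3.
\end{equation}
Thus $\delta_k\to0$, and $F(\bz^k)\to\tau$ by Lemma 2. Take $\theta$ from Lemma 3. Since $t^\theta$ is subadditive and $2\theta\ge1$, Lemmas 2 and~3 give a constant $M>0$ such that, for all large $k$,
\begin{equation}\label{eq:loj}
(e_k+c\delta_k^2)^\theta\le|F(\bz^k)-\tau|^\theta+O(\delta_k^{2\theta})\le M\delta_k.
\end{equation}
For such $k$ with $\delta_k>0$, \eqref{eq:loj} and \eqref{eq:two} yield
\begin{equation*}
\frac{c}{M}\,\delta_k\le\frac{c\delta_k^2}{(e_k+c\delta_k^2)^\theta}\le\int_{e_k}^{e_k+c\delta_k^2}\frac{dt}{t^\theta}\le\int_{e_k}^{e_{k-2}}\frac{dt}{t^\theta}.
\end{equation*}
The integrals on the right sum to at most $2\int_0^{e_1}t^{-\theta}dt<\infty$. Therefore $\sum_k\|\bd^k\|<\infty$, and $\bx^k$ converges to some $\bx^*$. By \eqref{eq:r} and \eqref{eq:wf}, $\bz^k\to\bx^*$ and $\bw^k\to\bw^*=-\nabla f(\bx^*)$.

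Finally, \eqref{eq:z} gives $\cL(\bx^{k-1},\bz^k,\bw^{k-1})\le\cL(\bx^{k-1},\bu,\bw^{k-1})$ for every $\bu$. Letting $k\to\infty$ and using the lower semicontinuity of $g$, we obtain
\begin{equation*}
g(\bu)\ge g(\bx^*)+\langle\bw^*,\bu-\bx^*\rangle-\tfrac12\|\bu-\bx^*\|^2.
\end{equation*}
Hence $\bw^*\in\partial g(\bx^*)$, which proves \eqref{eq:crit}.\done

\end{document}
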